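\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Worst-case modified log-Sobolev constant]{The worst-case modified log-Sobolev constant of a compact neuron network with constant intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{modified log-Sobolev inequality, neuron networks, pure jump Markov processes, coupon collector}
\subjclass[2010]{60K35, 26D10, 60J27}

\begin{abstract}
We consider the compact pure jump version of the Galves--L\"ocherbach model with $N$ neurons, in which an input that would exceed the maximal potential is discarded. For unit spiking intensity and $t\ge 1/N$ we determine, up to a power of $N+t$, the largest modified log-Sobolev constant of the semigroup $P_t$ over all weights and all initial configurations in the support of the invariant measure. It is $e^{N\rho(t)}$, where the explicit function $\rho$ equals $t$ up to $t=\log 2$ and then decreases. For bounded i.i.d.\ mean-field weights with a density, and any intensity bounded away from zero and infinity, the constant from the worst initial configuration is exponentially large at each fixed time, with high probability. If excess input is truncated instead of discarded, the constant for unit intensity is polynomial.
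\end{abstract}

\maketitle

\section{Introduction}

We consider the network of spiking neurons studied by Hodara and Papageorgiou \cite{H-P} and by Papageorgiou \cite{P}. It is a pure jump Markov process (PJMP) derived from the model of Galves and L\"ocherbach \cite{G-L}. A neuron that spikes is reset to zero and raises the potentials of the others, which are confined to a compact interval. The subject of \cite{P} is the modified log-Sobolev inequality
\begin{equation}\label{mls}
P_t\Big(f\log\frac{f}{P_tf}\Big)\le C\,P_t\Big(\frac{\Gamma(f,f)}{f}\Big)
\end{equation}
for the semigroup of this process. A version with additional terms on the right is obtained there, with a constant that is a cubic polynomial in $t$. The coefficients depend on the network, and their growth with the number $N$ of neurons is not estimated.

Our purpose is to find how small the constant can be made. The most favourable case would seem to be that of unit intensity, where the spike trains are independent Poisson processes and the network mixes in time $O(\log N)$. We show that even then the worst constant is
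\[
e^{N\rho(t)}(N+t)^{O(1)},
\]
with or without the additional terms. It reaches $2^{N+O(\log N)}$ at $t=\log2$, and it becomes polynomial again only at times of order $N\log N$.

\subsection{The model.}
Fix $N\ge5$, $m>0$ and weights $W_{j\to i}>0$ for $j\ne i$. The process $X_t\in[0,m]^N$ has generator
\[
\mathcal Lf(x)=\sum_{j=1}^N\phi(x^j)\,[f(\Delta_j(x))-f(x)],
\]
where
\begin{equation}\label{jump}
(\Delta_j(x))^i=\begin{cases}
0,& i=j,\\
x^i+W_{j\to i},& i\ne j,\ x^i+W_{j\to i}\le m,\\
x^i,& i\ne j,\ x^i+W_{j\to i}>m.
\end{cases}
\end{equation}
We say that $i$ \emph{accepts} the spike in the second case and \emph{rejects} it in the third. The intensity satisfies
\begin{equation}\label{phi}
0<\delta\le\phi\le M<\infty .
\end{equation}

Sequences of spikes are written as words. For $v=j_1\cdots j_n$ we put $|v|=n$ and $xv=\Delta_v(x)=\Delta_{j_n}(\cdots\Delta_{j_1}(x))$. The word $1^k$ consists of $k$ ones. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. Only finitely many configurations can be reached from a given $x$.

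A word is \emph{complete} if it contains all of $1,\dots,N$. After a reset, a potential depends only on the letters that follow. So for complete $v$ the configuration $xv$ does not depend on $x$, and we say that it is \emph{determined} by $v$. These configurations form the unique recurrent class. They are therefore the support $D$ of the invariant measure $\mu$.

\subsection{Main results.}
Let $P_tf(x)=\E^xf(X_t)$ and
\[
\Gamma(f,f)(x)=\frac12\sum_{j=1}^N\phi(x^j)[f(\Delta_j(x))-f(x)]^2 .
\]
Write $\Ent Z=\E[Z\log (Z/\E Z)]$. For the process started at $x$ and an integer $\ell\ge0$, let $C_\ell(t,x)$ be the least constant such that
\begin{equation}\label{defC}
\Ent f(X_t)\le C_\ell(t,x)\sum_{|v|\le\ell}P_t\Big(\frac{\Gamma(f,f)\circ\Delta_v}{f}\Big)(x)
\qquad\text{for all } f>0 .
\end{equation}
Then $C_0\ge C_1\ge\cdots$. The constant of \eqref{mls} is $C_0$, and the one bounded in \cite[Theorem 1.1]{P}, for $x\in D$, is $C_2$. Let $C_P(t,x)$ be the least constant in the Poincar\'e inequality $\Var f(X_t)\le C_P\,P_t\Gamma(f,f)(x)$.

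Put $I_t(\sigma)=\sigma\log(\sigma/t)-\sigma+t$. For $t>\log2$ let $\beta\in(\log2,t)$ be the solution of
\begin{equation}\label{beta}
(t-\beta)\log\frac{t}{t-\beta}=(1-e^{-\beta})\log(e^\beta-1),
\end{equation}
and define
\[
\rho(t)=\begin{cases}t,&0<t\le\log2,\\[2pt]
I_t\Big(\dfrac{t-\beta}{1-e^{-\beta}}\Big),&t>\log2 .\end{cases}
\]
Lemma \ref{rho} shows that $\rho$ is well defined and continuous, that it decreases after $\log 2$, and that $\rho(t)\sim(\log t)^2/(8t)$ as $t\to\infty$.

\begin{theorem}\label{main}
There is an absolute constant $\kappa$ such that the following holds for $\phi\equiv1$, $N\ge5$, $m>0$ and $t\ge1/N$.

\textup{(a)} For all weights and all $x\in[0,m]^N$,
\[
C_0(t,x)\le(N+t)^{\kappa}e^{N\rho(t)} .
\]

\textup{(b)} Let $K\ge3N(1+t)$ be an integer, let $\gamma=\frac{K+2}{K+1}$, and take
\begin{equation}\label{weights}
W_{j\to i}=\frac{\alpha_j\,m}{\gamma K+N-i},\qquad \alpha_1=\gamma,\quad \alpha_2=\dots=\alpha_N=1 .
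\end{equation}
Then there is $x\in D$ such that
\begin{equation}\label{lower}
C_\ell(t,x)\ge(N+t)^{-\kappa(\ell+1)}e^{N\rho(t)},\qquad 0\le\ell\le N-3 .
\end{equation}

\textup{(c)} For Lebesgue almost every $w\in(1,2)^{N(N-1)}$ and all $0<\varepsilon\le\varepsilon_0(w,m,t)$, the network with weights $W_{j\to i}=\varepsilon w_{ji}$ also satisfies \eqref{lower} for some $x\in D$.

The bounds stated for $C_0$ hold for $C_P$ as well.
\end{theorem}

The weights \eqref{weights} agree with one another up to a factor $1+N/K$, and they have the mean-field size $1/N$ when $K$ is proportional to $N$. They become integers after a change of units.

\begin{corollary}\label{cor}
Let $\phi\equiv1$ and let $C^*_{N,\ell}(t)$ be the supremum of $C_\ell(t,x)$ over all weights and all $x\in D$. For fixed $t>0$ and $\ell=o(N/\log N)$,
\[
\lim_{N\to\infty}\frac1N\log C^*_{N,\ell}(t)=\rho(t).
\]
For fixed $\ell$ and $1\le t_N\le N^2$, the sequence $C^*_{N,\ell}(t_N)$ is bounded by a power of $N$ if and only if $\liminf t_N/(N\log N)>0$.
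\end{corollary}

Both assertions follow from the theorem, the second because $\rho$ decreases on $[1,\infty)$ and $N\rho(aN\log N)\sim(\log N)/(8a)$ for each $a>0$.

Slow mixing plays no part in this growth. For $\phi\equiv1$, the spikes in $[0,t]$ form a complete word except with probability at most $Ne^{-t}$, and this bounds the total variation distance to $\mu$. Moreover $\mu$ has Poincar\'e constant $O(N\log^2N)$ for all weights, by \eqref{equil} below.

The cause is that a saturated neuron keeps a record of the first spikes until its own reset. Suppose that almost all neurons record whether the first $Ns$ spikes came from neuron $1$. A few further jumps can change the answer only if there have been just under $Ns$ spikes so far, or if nearly every neuron has spiked since then. Both events are exponentially rare, and $\rho(t)$ comes from the best choice of $s$. For $s=0$ their probabilities are about $e^{-Nt}$ and $(1-e^{-t})^N$, which explains the value $\log 2$.

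An exponential lower bound also holds for typical mean-field networks, with any coupling strength and any intensity satisfying \eqref{phi}.

\begin{theorem}\label{random}
Let $W_{j\to i}=w_{ji}/N$, where the $w_{ji}$ are i.i.d.\ with a density supported in a bounded interval $[0,\bar w]$. There is $c>0$, depending only on this density and on $m$, with the following property. For large $N$, with probability at least $1-e^{-cN}$, there is $x\in D$ such that
\[
\frac1N\log C_\ell(t,x)\ge\min\big\{\delta t,\,-c\log(1-e^{-Mt})\big\}-o(1)
\]
for every $\phi$ satisfying \eqref{phi}. Here $\delta,M,\ell$ and $t>0$ are fixed, and the error term is deterministic.
\end{theorem}

For short times we also obtain the exact rate over the whole class \eqref{phi}.

\begin{proposition}\label{general}
Fix $m,\delta,M,\ell$ and $t>0$. Let $\bar C_N$ be the supremum of $C_\ell(t,x)$ over all weights, all $\phi$ satisfying \eqref{phi} and all $x\in D$. Then
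\[
\min\big\{Mt,\,-\log(1-e^{-\delta t})\big\}-o(1)\le\frac1N\log\bar C_N\le Mt+o(1).
\]
In particular the rate is $Mt$ when $e^{-\delta t}+e^{-Mt}\ge1$.
\end{proposition}

For $\delta<M$ we do not determine the rate at later times. Our lower bounds concern specially chosen $x\in D$, which is what matters for an inequality required to hold on all of $D$. They also depend on the rejection rule in \eqref{jump}, and the last result shows that this is unavoidable.

\begin{proposition}\label{trunc}
Replace \eqref{jump} for $i\neq j$ by $(\Delta_j(x))^i=\min\{x^i+W_{j\to i},m\}$, and let $\phi\equiv1$. Then $C_0(t,x)\le(N+t)^\kappa$ for all weights, all $x\in[0,m]^N$ and all $t\ge1/N$, with an absolute constant $\kappa$.
\end{proposition}

Inequalities of type \eqref{mls} for jump processes go back to An\'e and Ledoux \cite{A-L}. For the present family of models, Poincar\'e type inequalities are proved in \cite{H-P,H-P2}. In \cite[Corollary 1.2]{P} the form \eqref{mls} is given for equal weights and certain monotone functions of one neuron. We know of no earlier exponential lower bound, or exact growth rate in $N$, for these constants.

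For general finite chains, Hilder, van Meurs and Sharma \cite{H-M-S} bound related non-equilibrium constants in terms of the smallest mass and the smallest rate. Pedrotti and Salez \cite{P-S} show that $\sup_tC_P(t,x)$ controls the width of the mixing window. In our examples this supremum exceeds the equilibrium constant by a factor at least $2^{N-O(\log N)}$. Also, a relation $\Gamma(P_uf,P_uf)\le B\,P_u\Gamma(f,f)$ for $u\le t$ implies $C_P\le2Bt$ (see \cite[Proposition 1]{P-S}). So any such sweeping out relation has an exponentially large constant in these examples.

The upper bounds use the path method \cite{D-S,Si}. A complete word serves to erase the past, as in coupling from the past \cite{P-W}, and it is drawn along the optimal trajectory of a coupon collector who finishes early (see \cite{D-N-W}). The lower bounds use the classical bottleneck argument.

Section \ref{secup} contains the upper bounds. There we reduce \eqref{mls} to a Poincar\'e inequality and prove Theorem \ref{main}(a) and Proposition \ref{trunc}. Section \ref{seclow} constructs the bottlenecks and proves the remaining statements.

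\section{proof of the upper bounds.}\label{secup}

\subsection{Technical results.}
We begin with the rate function. For $0<z<1$ and $0\le c\le1$ put
\[
g_z(c)=\int_0^c\log\frac{1-zy}{z(1-y)}\,dy,\qquad
\Theta_{s,t}(z)=g_z(1)-s\log z-t\Big(\frac1z-1\Big).
\]
The integrand is positive and increasing, and $g_z(1)=-\log z-\frac{1-z}{z}\log(1-z)$. For $t>\log2$ we write
\[
z=1-e^{-\beta},\qquad s=(t-\beta)/z .
\]

\begin{lemma}\label{rho}
For $t>\log2$, equation \eqref{beta} has exactly one solution in $(\log2,t)$, and
\[
t<\beta e^\beta\le5t,\qquad 0<t-s\le\beta,\qquad \rho(t)=I_t(s)=\Theta_{s,t}(z).
\]
The function $\rho$ is continuous, it is strictly decreasing on $[\log2,\infty)$, and $\rho(t)\sim(\log t)^2/(8t)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The difference of the two sides of \eqref{beta} changes sign between $\beta=\log2$ and $\beta=t$, so a solution exists. Put $u=\beta/t$. Dividing \eqref{beta} by $\beta$ and subtracting from $1$ gives
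\begin{equation}\label{series}
\sum_{n\ge1}\frac{u^n}{n(n+1)}=e^{-\beta}+\frac z\beta\log\frac1z .
\end{equation}
The left side lies in $[u/2,u)$ and the right side in $[e^{-\beta},(1+1/\beta)e^{-\beta}]$. Hence $e^{-\beta}<u\le5e^{-\beta}$, which is the first claim. Also $t-s=t(u-e^{-\beta})/z>0$, and $s\ge t-\beta$.

Since $t=\beta+sz$, we have
\[
\Theta_{s,t}(z)=-\log z+s(z-1-\log z),\qquad
I_t(s)-\Theta_{s,t}(z)=\log(e^\beta-1)-s\log\frac t{t-\beta}.
\]
So \eqref{beta} says that $I_t(s)=\Theta_{s,t}(z)$. As $\beta$ increases, $z$ increases and $s$ decreases. On the interval where $s<t$, it follows that $I_t(s)$ increases and $\Theta_{s,t}(z)$ decreases. This proves uniqueness, and continuity follows by compactness. As $t\downarrow\log2$ we have $s\to0$, so $\rho(t)\to\log2$.

Next, $\Theta_{s,t}'(\zeta)=\zeta^{-2}(t+\log(1-\zeta)-s\zeta)$, so $z$ maximizes $\Theta_{s,t}$. By the inequality $\log y<y-1$ for $y\neq1$, both $I_{t+h}(s+h)$ and $\Theta_{s+h,t+h}(\zeta)$ decrease strictly in $h$. Let $s',z'$ be the parameters at time $t+h$, where $h>0$. If $s'\ge s+h$, then $\rho(t+h)\le I_{t+h}(s+h)<\rho(t)$. Otherwise
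\[
\rho(t+h)\le\Theta_{s+h,t+h}(z')<\Theta_{s,t}(z')\le\rho(t).
\]

As $t\to\infty$ we have $\beta\sim\log t$, and \eqref{series} gives $u\sim2e^{-\beta}$. Thus $t-s\sim\beta/2$ and $\rho(t)\sim(t-s)^2/(2t)\sim(\log t)^2/(8t)$.
\end{proof}

For $t\le\log2$ we set $s=0$ and $z=1/2$, so that $\Theta_{s,t}(z)=2\log2-t\ge t$. Then for all $t>0$,
\begin{equation}\label{facts}
z\ge\tfrac12,\qquad e^{t-s}\le2+8t,\qquad \rho(t)=I_t(s)\le\min\{\Theta_{s,t}(z),\log2\}.
\end{equation}
We will need the products $\Pi_i=\prod_{l=0}^{i-1}\frac{N-zl}{z(N-l)}$, $0\le i\le N$. Their factors are $e^{g_z'(l/N)}\in[1,2N]$. Monotonicity of $g_z'$ gives $\Pi_i\le e^{Ng_z(i/N)}$ and $\Pi_N\ge e^{Ng_z(1-1/N)}$. Using also $g_z'(y)\le\log\frac2{1-y}$, we obtain
\begin{equation}\label{prod}
e^{-1}(2N)^{i-N-1}e^{Ng_z(1)}\le\Pi_i\le2N\,e^{Ng_z((i-1)_+/N)} .
\end{equation}

The next lemma is the reason that the upper and lower bounds match. It will show that along our paths the congestion is largest at the two ends.

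\begin{lemma}\label{saddle}
Let $t>\log2$ and put
\[
\Psi(\sigma,c)=I_t(\sigma)+(\sigma-s)\log z+g_z(c),\qquad
\sigma(c)=s+\int_0^c\frac{dy}{1-zy}.
\]
Then $\sigma(1)=t/z$, and for $0\le c\le1$ and $\sigma\ge\sigma(c)$,
\[
\Psi(\sigma,c)\le\rho(t)+\frac{(\sigma-t/z)_+^2}{2t}.
\]
\end{lemma}

\begin{proof}
We have $\sigma(1)=s+\beta/z=t/z$. The function $\psi(c)=\Psi(\sigma(c),c)$ has end values $I_t(s)$ and $\Theta_{s,t}(z)$, both equal to $\rho(t)$. Moreover
\[
(1-zc)\psi'(c)=\log\frac{\sigma(c)}t+\Big[zc\log z+(1-zc)\log\frac{1-zc}{1-c}\Big].
\]
The bracket is the relative entropy of the Bernoulli law of mean $zc$ with respect to that of mean $c$. It is convex in $c$, nonnegative and zero at $c=0$, hence nondecreasing. So $\psi'$ can change sign only from negative to positive, and $\psi\le\rho(t)$.

Finally, $\partial_\sigma\Psi=\log(z\sigma/t)$ is negative for $\sigma<t/z$ and at most $(\sigma-t/z)/t$ for $\sigma\ge t/z$. Integrating from $\sigma(c)$ proves the lemma.
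\end{proof}

We now uniformize the process. Take $\Lambda\ge NM$, put $\lambda=\Lambda t$, and add an idle letter $0$ with $\Delta_0=\mathrm{id}$. Let $Y_n=x\xi_1\cdots\xi_n$, where, given the past, $\xi_{n+1}$ equals $j\ge1$ with probability $\phi(Y_n^j)/\Lambda$ and equals $0$ otherwise. Let $\nu$ be an independent Poisson variable of mean $\lambda$. Then $Y_\nu$ has the law of $X_t$. With $p_n=\PP(\nu=n)$ and $\En_n=\E\,\Gamma(f,f)(Y_n)$,
\[
\E\big(f(Y_{n+1})-f(Y_n)\big)^2=\frac2\Lambda\En_n,\qquad P_t\Gamma(f,f)(x)=\sum_np_n\En_n .
\]
Stirling's bounds and Taylor's formula give
\begin{equation}\label{poisson}
\frac{e^{-I_\lambda(n)}}{e\sqrt{n+1}}\le p_n\le e^{-I_\lambda(n)},\qquad\text{and}\qquad
I_\lambda(n)\le\frac{(n-\lambda)^2}{2\lambda}\ \text{ if } n\ge\lambda .
\end{equation}
The ratio
\begin{equation}\label{hazard}
\frac{\PP(\nu\ge n)}{p_n}=\sum_{r\ge0}\frac{\lambda^r\,n!}{(n+r)!}
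\end{equation}
decreases in $n$ and is at most $2$ for $n\ge2\lambda$.

When $\phi\equiv1$ we take $\Lambda=N$, except in Lemma \ref{entropy}. The letters are then i.i.d.\ uniform on $\{1,\dots,N\}$, and $I_\lambda(n)=NI_t(n/N)$.

\begin{lemma}\label{level}
For every integer $0\le k\le\lambda+1$,
\[
\E\big(f(Y_\nu)-f(Y_k)\big)^2\le\frac2\Lambda\Big(\frac\lambda{p_k}+k^2\Big)P_t\Gamma(f,f)(x).
\]
In particular $C_P(t,x)\le2te^{NMt}$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the left side is at most
\[
\frac2\Lambda\Big(\sum_{n\ge k}\En_n\,\E[\nu;\nu>n]+\sum_{n<k}\En_n\,k\,\PP(\nu\le n)\Big).
\]
For $n\ge k$, \eqref{hazard} gives $\E[\nu;\nu>n]=\lambda\PP(\nu\ge n)\le\lambda p_n/p_k$. For $n<k$ we have $n\le\lambda$, so $p_0\le\dots\le p_n$ and $\PP(\nu\le n)\le kp_n$. For the last claim take $k=0$ and $\Lambda=NM$.
\end{proof}

\begin{lemma}\label{word}
Let $\phi\equiv1$ and $0\le k\le\lambda+1$. Let $V$ be a random complete word with $|V|\le b$ and
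\[
\PP(v\prec V)\le R\,N^{-|v|}p_{k+|v|}\qquad\text{for every word }v .
\]
Then $C_P(t,x)\le4R(t+k^2+b)$.
\end{lemma}

\begin{proof}
Take $V$ independent of $\nu$ and of the letters. The configuration $Y_kV$ depends on $V$ alone, so it is independent of $Y_\nu$. Hence
\begin{align*}
\Var f(Y_\nu)&\le\E\big(f(Y_\nu)-f(Y_kV)\big)^2\\
&\le2\E\big(f(Y_\nu)-f(Y_k)\big)^2+2\E\big(f(Y_k)-f(Y_kV)\big)^2 .
\end{align*}
The empty word gives $1/p_k\le R$, so Lemma \ref{level} bounds the first term by $4R(t+k^2)P_t\Gamma(f,f)(x)$. For the second, telescope along $V$ and use $(f(yj)-f(y))^2\le2\Gamma(f,f)(y)$:
\[
\E\big(f(Y_k)-f(Y_kV)\big)^2\le2b\sum_v\PP(v\prec V)\,\E\,\Gamma(f,f)(Y_kv)\le2bR\sum_{n\ge k}p_n\En_n .\qedhere
\]
\end{proof}

The same idea gives the equilibrium bound quoted in the introduction. Let $\phi\equiv1$, $Y_0\sim\mu$ and $b=\lceil N\log(2N)\rceil$. The word $\xi_1\cdots\xi_b$ is complete with probability at least $1/2$, and on this event $Y_b$ is independent of $Y_0$. Thus
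\begin{equation}\label{equil}
\Var_\mu f\le2\E\big(f(Y_b)-f(Y_0)\big)^2\le\frac{4b^2}N\,\mu(\Gamma(f,f)).
\end{equation}

\subsection{From the variance to the entropy.}

\begin{lemma}\label{entropy}
Under \eqref{phi}, let $\Lambda=(N+1)M$ and suppose that $\lambda=\Lambda t\ge1$. Then
\[
C_0(t,x)\le3\lambda\log(9\Lambda/\delta)\,C_P(t,x)+8\lambda/\delta .
\]
\end{lemma}

\begin{proof}
With this $\Lambda$, every letter, including $0$, has conditional probability at least $\theta=\delta/\Lambda$. Let $\omega=\xi_1\cdots\xi_\nu$ and $F(v)=f(xv)$. Let $H_n$ be the conditional expectation of $F(\omega)$ given the word $\xi_1\cdots\xi_{n\wedge\nu}$, and put $L=\lceil2\lambda\rceil\le3\lambda$. Since $F$ takes finitely many positive values,
\begin{equation}\label{split}
\Ent F(\omega)=\Ent H_L+\sum_{n\ge L}\E\Big[H_{n+1}\log\frac{H_{n+1}}{H_n}\Big].
\end{equation}

Rothaus' inequality \cite{Ro} states that $\Ent g^2\le\Ent(g-\E g)^2+2\Var g$. On a finite space with smallest atom $\pi_*$ it implies $\Ent g^2\le(2+\log(1/\pi_*))\Var g$; compare \cite{D-SC}. The atoms defining $H_L$ have probability at least $e^{-\lambda}(\theta/3)^L$. Jensen's inequality gives $\Var\sqrt{H_L}\le\Var\sqrt{F(\omega)}$, and $\Gamma(\sqrt f,\sqrt f)\le\Gamma(f,f)/f$. Therefore
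\[
\Ent H_L\le3\lambda\log(9/\theta)\,C_P(t,x)\,P_t\Big(\frac{\Gamma(f,f)}f\Big)(x).
\]

It remains to bound the sum in \eqref{split}, which we call $\Sigma$. Write
\[
q(v)=\PP(\omega=v),\quad\pi(v)=\PP(\omega\succeq v),\quad G(v)=\E[F(\omega)\mid\omega\succeq v],
\]
and $h_n=\PP(\nu>n\mid\nu\ge n)$. By \eqref{hazard}, $h_n$ decreases and $h_L\le1/2$. So $\pi(v)\le2q(v)$ for $|v|\ge L$. For any $Z>0$ and any constant $a$ we have $\Ent Z\le\E(Z-a)^2/\E Z$. Applying this conditionally on $\omega\succeq u$, with $a=F(u)$, gives
\[
\Sigma\le\sum_{|u|\ge L}\sum_{j=0}^N\pi(uj)\frac{(G(uj)-F(u))^2}{G(u)} .
\]
Let $v^-$ be $v$ without its last letter. By telescoping,
\begin{equation}\label{tele}
\pi(uj)\big(G(uj)-F(u)\big)=\sum_{v\succeq uj}\pi(v)\big(F(v)-F(v^-)\big).
\end{equation}
For $|u|=n\ge L$ we have $G(u)\ge\frac12F(u)+\theta h_nG(uj)$, and hence
\begin{align*}
\sum_{v\succeq uj}\pi(v)F(v^-)&=\pi(uj)F(u)+\sum_{v\succeq uj}h_{|v|}\pi(v)F(v)\\
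&\le\pi(uj)\big(F(u)+2h_nG(uj)\big)\le\frac2\theta\pi(uj)G(u).
\end{align*}
Apply the Cauchy--Schwarz inequality to \eqref{tele} with the weights $\pi(v)F(v^-)$. Each $v$ occurs for at most $|v|$ pairs $(u,j)$, so
\[
\Sigma\le\frac2\theta\sum_{|v|>L}|v|\,\pi(v)\frac{(F(v)-F(v^-))^2}{F(v^-)} .
\]
Words ending in $0$ contribute nothing. For $v=uj$ with $j\ge1$ we have $|v|\pi(v)\le2|v|q(v)=2t\,\phi((xu)^j)\,q(u)$. Thus $\Sigma\le(8t/\theta)P_t(\Gamma(f,f)/f)(x)$, and $t/\theta=\lambda/\delta$.
\end{proof}

\subsection{proof of Theorem \ref{main}(a).}
By Lemma \ref{entropy} it suffices to bound $C_P$. There are three cases.

\smallskip
A) Let $t\le\log2$. Lemma \ref{level} gives $C_P\le2te^{Nt}=2te^{N\rho(t)}$.

\smallskip
B) Let $t\ge N\log N$. Put $k=\lceil\lambda\rceil$ and $b=\lceil N\log(2N)\rceil\le2N\log N$. Let $V$ be a uniform word of length $b$ conditioned to be complete, so that $\PP(v\prec V)\le2N^{-|v|}$. For $k\le n<k+b$ we have $I_\lambda(n)\le b^2/(2\lambda)\le2\log N$. By \eqref{poisson}, Lemma \ref{word} applies with $R=2eN^2\sqrt{k+b}$.

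\smallskip
C) Let $\log2<t<N\log N$. We draw a word with a bias towards new letters. When $l<N$ distinct letters have appeared, each of them has probability $z/N$ of coming next, and each other letter has probability $(1-zl/N)/(N-l)$. We stop when the word is complete.

Let $T_i$ be the length at which the $i$th distinct letter appears, with $T_0=0$. The increments $G_l=T_{l+1}-T_l$ are independent and geometric, with means $\bar G_l=(1-zl/N)^{-1}\le e^\beta$. By Lemma \ref{rho},
\[
\Var T_N\le\sum_{l<N}\bar G_l^2\le N\int_0^1\frac{dy}{(1-zy)^2}=Ne^\beta\le8Nt .
\]
Put $S_i=T_i-\E T_i$ and $d=280\sqrt{Nt\log N}$. We claim that
\begin{equation}\label{good}
\PP(\mathcal G)\ge N^{-6},\qquad\text{where }\ \mathcal G=\Big\{\min_{i\le N}S_i\ge-1,\ S_N\le d\Big\}.
\end{equation}

Let $\tau$ be the first $i$ with $S_i<-1$, and $\tau=\infty$ if there is none. Optional stopping gives $0\le-\PP(\tau\le N)+\E[S_N;\tau>N]$, that is,
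\[
1\le\E[S_N+1;\tau>N]\le\big((1+8Nt)\PP(\tau>N)\big)^{1/2}.
\]
Hence $\PP(\tau>N)\ge N^{-5}$.

For the upper tail put $\eta=\frac1{40}\sqrt{\log N/(Nt)}$. Since $e^\beta\le5t/\beta$,
\[
(\eta e^\beta)^2\le\frac{t\log N}{64N\beta^2}\le\frac14 .
\]
The last step uses $\beta>\log2$ if $t\le\sqrt N$. Otherwise it uses $t<N\log N$ and $e^{2\beta}>t$, which gives $\beta>\frac14\log N$. Consequently
\[
\E e^{\eta G_l}\le(1-\eta\bar G_l)^{-1}\le\exp(\eta\bar G_l+\eta^2\bar G_l^2).
\]
So $\E e^{\eta S_N}\le e^{8Nt\eta^2}\le N$, and $\PP(S_N>d)\le Ne^{-\eta d}=N^{-6}$. This proves \eqref{good}.

Let $V$ be the word conditioned on $\mathcal G$, and let $k=\lceil Ns\rceil$. Comparison with integrals gives
\[
\E T_i\ge1+N\Big(\sigma\big(\tfrac{i-1}N\big)-s\Big)\quad(i\ge1),\qquad \E T_N\le N(t/z-s).
\]
In particular $|V|\le b:=2Nt+d$. Suppose that $\PP(v\prec V)>0$ and that $v$ has $i$ distinct letters. Put $n=k+|v|$ and $c=(i-1)_+/N$. On the event $v\prec V$ we have $T_i\le|v|<T_N$, so the definition of $\mathcal G$ gives
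\[
N\sigma(c)\le n\le Nt/z+d .
\]
Before conditioning, the word begins with $v$ with probability $N^{-|v|}z^{|v|}\Pi_i$, and $z^{|v|}\le2z^{n-Ns}$. By \eqref{prod}, \eqref{poisson}, \eqref{good} and Lemma \ref{saddle},
\[
\frac{N^{|v|}\PP(v\prec V)}{p_n}\le4eN^7\sqrt{n+1}\,e^{N\Psi(n/N,c)}
\le4eN^7\sqrt{b+1}\,e^{d^2/(2Nt)}e^{N\rho(t)} .
\]
Since $e^{d^2/(2Nt)}$ is a fixed power of $N$, Lemma \ref{word} finishes the proof. We have made no attempt to keep $\kappa$ small.\qed

\subsection{proof of Proposition \ref{trunc}.}
Lemmas \ref{level} and \ref{entropy} use only that finitely many configurations are reachable, so they remain valid. With truncation, $(xv)^i$ is the minimum of $m$ and the total weight of the letters after the last $i$ in $v$. If $i$ does not occur, the total is over all of $v$ and includes $x^i$.

Let $\tilde v$ be obtained from $v$ by exchanging two adjacent letters $j,j'$. Then
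\[
xvjj'=x\tilde vjj',
\]
because the neurons $j,j'$ are reset at the end and every other neuron receives the same letters after its last reset. So $xv$ and $x\tilde v$ are joined by four jumps. For a uniform word $v$ of length $k$ and an exchange at a fixed position, this gives
\[
\E\big(f(xv)-f(x\tilde v)\big)^2\le16(\En_k+N\En_{k+1}).
\]

Let $v^{(a)}$ be $v$ with its $a$th letter deleted. The Efron--Stein inequality \cite[Theorem 3.1]{B-L-M} gives
\[
\Var f(Y_k)\le\sum_{a=1}^k\E\big(f(xv)-f(xv^{(a)})\big)^2 .
\]
We pass from $v$ to $v^{(a)}$ by $k-a$ exchanges, each preserving the uniform law, followed by deletion of the last letter. Hence
\[
\Var f(Y_k)\le16Nk^3(\En_{k-1}+\En_k+\En_{k+1}).
\]
Take $k=\lceil\lambda\rceil$. By \eqref{poisson}, $p_{k-1}\ge p_k\ge p_{k+1}\ge e^{-3}/\sqrt{k+2}$. Since
\[
\Var f(Y_\nu)\le2\Var f(Y_k)+2\E\big(f(Y_\nu)-f(Y_k)\big)^2,
\]
Lemma \ref{level} bounds $C_P$ by a power of $N+t$. Lemma \ref{entropy} then does the same for $C_0$.\qed

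\section{proof of the lower bounds.}\label{seclow}

In this section the jumps are given by \eqref{jump}, and $\omega$ is the word of spikes in $[0,t]$, so that $X_t=x\omega$.

\subsection{Technical results.}
For $A\subset D$ let
\[
\partial_rA=\{y\in D:\ \one_A(yv)\ne\one_A(y)\text{ for some word $v$ with }|v|\le r\}.
\]

\begin{lemma}\label{bottle}
For $x\in D$ and $r=\ell+1$,
\[
\PP(X_t\in A)\,\PP(X_t\notin A)\le2MN^r\,\PP(X_t\in\partial_rA)\,C_\ell(t,x).
\]
For $r=1$ this also holds with $C_P$ in place of $C_0$.
\end{lemma}

\begin{proof}
Take $f=1+\epsilon\one_A$ in \eqref{defC} and let $\epsilon\to0$. This gives
\[
\tfrac12\Var\one_A(X_t)\le C_\ell(t,x)\sum_{|v|\le\ell}\E\,\Gamma(\one_A,\one_A)(X_tv).
\]
There are at most $2N^\ell$ terms. Each integrand is at most $MN/2$ and vanishes unless $X_t\in\partial_rA$. For $C_P$ use $f=\one_A$.
\end{proof}

Let $1\le k<K$, $x\in D$ and $A\subset D$. We call $(x,A)$ a \emph{$(k,K)$-latch} if, for every word $v$ with fewer than $K$ ones,
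\[
xv\in A\iff 1^k\preceq v\ \text{ and $v$ omits at least one of the letters }3,\dots,N .
\]
For a latch, $X_t\in\partial_rA$ implies one of the following events:
\begin{itemize}
\item[$E_1$:] $\omega=1^n$ with $k-r\le n<k$;
\item[$E_2$:] $1^k\preceq\omega$, and $\omega$ omits at most $r$ of the letters $3,\dots,N$;
\item[$E_3$:] $\omega$ contains at least $K-r$ ones.
\end{itemize}

\begin{lemma}\label{latchbound}
Let $\phi\equiv1$, $t\ge1/N$, $k=\lfloor Ns\rfloor+1$ and $K\ge3N(1+t)$. If $(x,A)$ is a $(k,K)$-latch, then \eqref{lower} holds. Its case $\ell=0$ also holds for $C_P$.
\end{lemma}

\begin{proof}
Put $r=\ell+1\le N-2$ and $\rho=\rho(t)$. For $n<k$ we have $n\le Ns$, so $p_n\le e^{-NI_t(s)}=e^{-N\rho}$. Hence
\[
\PP(E_1)\le rN^{r-k}e^{-N\rho}.
\]
Let $T$ be the number of letters after the $k$th that are needed to see $N-2-r$ distinct ones. It is a sum of independent geometric variables, and $\E z^T=1/\Pi_{N-2-r}$. By Markov's inequality, \eqref{prod} and \eqref{facts},
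\begin{align*}
N^k\PP(E_2)&\le\PP(\nu\ge k+T)\le\frac{z^ke^{Nt(1/z-1)}}{\Pi_{N-2-r}}\\
&\le e(2N)^{r+3}e^{-N\Theta_{s,t}(z)}\le e(2N)^{r+3}e^{-N\rho}.
\end{align*}
The number of ones is Poisson with mean $t$, and $K-r\ge\max\{eNt,k+N\}$. Therefore
\[
\PP(E_3)\le\Big(\frac{et}{K-r}\Big)^{K-r}\le N^{-k-N}\le N^{-k}e^{-N\rho}.
\]
Altogether $\PP(X_t\in\partial_rA)\le N^{-k+O(r)}e^{-N\rho}$.

We have $\PP(X_t\in A)\le N^{-k}+\PP(E_3)\le1/2$. For the other direction let $n=\lfloor Nt\rfloor+1\ge k$. Consider the words of length $n$ that begin with $1^k$ and afterwards avoid the letters $1$ and $3$. They lead to $A$, so
\[
\PP(X_t\in A)\ge N^{-k}p_n(1-2/N)^{N(t-s)+1}\ge N^{-k}(N+t)^{-O(1)}.
\]
Here we used \eqref{poisson}, \eqref{facts} and $(1-2/N)^N\ge e^{-3}$. All implied constants are absolute, and Lemma \ref{bottle} gives the result.
\end{proof}

A \emph{representation} of a potential of neuron $i$ is an expression of it as $\sum_{j\ne i}n_jW_{j\to i}$ with integers $n_j\ge0$. Every coordinate of a point of $D$ has one.

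\begin{lemma}\label{criterion}
Let $x\in D$, $1\le k<K$ and $y_*^i=x^i+kW_{1\to i}$. Suppose that for every $i\ge3$:
\begin{itemize}
\item[(i)] $\max_jW_{j\to i}-W_{1\to i}\le m-y_*^i<\min_jW_{j\to i}$;
\item[(ii)] all representations of $y_*^i$ have the same coefficient $n_1$, and $n_1\ge K$.
\end{itemize}
Then $x$ and $A=\{y\in D:y^i=y_*^i\text{ for some }i\ge3\}$ form a $(k,K)$-latch.
\end{lemma}

\begin{proof}
Let $v$ have fewer than $K$ ones and let $i\ge3$. If $i$ occurs in $v$, then $(xv)^i$ has a representation with $n_1<K$, so it differs from $y_*^i$.

Suppose that $i$ does not occur in $v$. If $1^k\preceq v$, then by (i) neuron $i$ reaches $y_*^i$ and rejects all later spikes. Conversely, suppose that $(xv)^i=y_*^i$. By (ii) the neuron has accepted exactly $k$ ones, and therefore nothing else. Before the last of them, its potential was at most $y_*^i-W_{1\to i}\le m-\max_jW_{j\to i}$, so it rejected nothing. Hence $1^k\preceq v$.
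\end{proof}

\subsection{proof of Theorem \ref{main}(b) and (c).}\label{constr}
By Lemma \ref{latchbound} it suffices to construct latches.

\smallskip
(b) The construction works whenever $K\ge N$ and $1\le k<K$. Let $x$ be determined by the complete word $2\,3\cdots N\,1^{K-k}$. After its reset, neuron $i\ge2$ receives $N-i$ letters other than $1$ and then $K-k$ ones. By \eqref{weights}, $y_*^i=m$. Since $W_{1\to i}$ is the largest weight into $i$, condition (i) holds.

In a representation of $m$, the number $\gamma(n_1-K)$ is an integer not exceeding $N-i$. So $K+1$ divides $n_1-K$, while $-K\le n_1-K<N\le K$. Thus $n_1=K$, which is (ii).

\smallskip
(c) For almost every $w$, the entries are linearly independent over $\mathbb Q$, so representations are unique. Relabel the neurons $3,\dots,N$ so that $w_{13}<\dots<w_{1N}$. After a change of units the weights are $w_{ji}$ and the maximal potential is $m'=m/\varepsilon$. Take $k$ as in Lemma \ref{latchbound} and $K=\lceil3N(1+t)\rceil$.

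Since the weights lie in $(1,2)$, the interval
\[
U_i=\big(\max_jw_{ji}-w_{1i},\ \min_jw_{ji}\big)
\]
is nonempty. The nonnegative multiples of $w_{2i}$ are dense modulo $w_{1i}$. So there is $b_0=b_0(w)$ such that every real $y$ satisfies $y-aw_{1i}-bw_{2i}\in U_i$ for some integers $a$ and $0\le b\le b_0$. For $i=N,N-1,\dots,3$ in turn, choose integers $a_i$ and $0\le b_i\le b_0$ with
\begin{equation}\label{tune}
m'-\Big(k+\sum_{l\ge i}a_l\Big)w_{1i}-\Big(\sum_{l\ge i}b_l\Big)w_{2i}-\sum_{l>i}w_{li}\in U_i .
\end{equation}
As $m'\to\infty$ we have $\sum_{l\ge i}a_l=m'/w_{1i}+O(1)$. By the ordering of the $w_{1i}$, every $a_i$ is at least $K$ once $\varepsilon$ is small enough. Let $x$ be determined by the complete word
\[
1\,2\,\big(3\,1^{a_3}2^{b_3}\big)\big(4\,1^{a_4}2^{b_4}\big)\cdots\big(N\,1^{a_N}2^{b_N}\big).
\]
By \eqref{tune}, neuron $i\ge3$ accepts every letter after its reset, and $m'-y_*^i\in U_i$. So both conditions of Lemma \ref{criterion} hold.\qed

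\subsection{proof of Theorem \ref{random}.}
Measure potentials in units of $1/N$, so that the weights are $w_{ji}$ and the maximal potential is $mN$. Almost surely all representations are unique. Let $x$ be determined by $2\,3\cdots N\,1^n$, where $n>mN/\min_iw_{1i}$. Put
\[
J_0=\{i\ge3:(N-i)\bar w\le mN/2\},\qquad K=\lfloor mN/(2\bar w)\rfloor .
\]
The size of $J_0$ is of order $N$. After its reset, a neuron $i\in J_0$ accepts the letters $i+1,\dots,N$. This leaves it at distance $u_i=mN-\sum_{l>i}w_{li}\ge mN/2$ from the maximum. It then accepts $\lfloor u_i/w_{1i}\rfloor\ge K$ ones and stops at distance
\[
d_i=w_{1i}\{u_i/w_{1i}\}<w_{1i},
\]
where the braces denote the fractional part. Define $J=\{i\in J_0:w_{2i}\le d_i\}$ and, for $j\ge3$,
\[
J_j=\{i\in J\setminus\{j\}:\ w_{ji}\le d_i<w_{ji}+w_{2i}\}.
\]
A neuron of $J_j$ has room for the letter $2$ or for the letter $j$, but not for both.

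We first show that all the sets $J_j$ are large. Let $w$ have the law of a weight, and let $U$ be independent and uniform on $[0,1]$. Since $1/w$ has a density, the Riemann--Lebesgue lemma shows that $(w,\{u/w\})$ converges in law to $(w,U)$ as $u\to\infty$. Choose $0<a<a'<2a$ with $\PP(a\le w\le a')>0$ and $\PP(w>a')>0$. Then $\PP(a'<wU<2a)>0$.

It follows that for large $N$, conditionally on all weights except $w_{1i}$, the event $a'<d_i<2a$ has probability bounded below. Together with $w_{2i},w_{ji}\in[a,a']$, this event implies $i\in J_j$. For fixed $j$ the events $\{i\in J_j\}$, $i\in J_0\setminus\{j\}$, are independent, since they involve the weights into different neurons. Chernoff's bound and a union bound give $c>0$ such that, with probability at least $1-e^{-cN}$,
\[
|J_j|\ge cN\qquad\text{for all }j\ge3 .
\]

Fix such weights. Let $A$ be the set of $y\in D$ for which some $y^i$, $i\in J$, has a representation with $n_1\ge K$ and $n_2=0$. Consider a word $v$ with fewer than $K$ ones whose first letter other than $1$ is $j$. The initial ones are rejected by all neurons of $J$.

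If $j=2$, then $xv\notin A$. Indeed, a neuron of $J$ that has spiked has $n_1<K$, and one that has not spiked has accepted the letter $2$. If $j\ge3$ and $v$ omits some $i\in J_j$, then $xv\in A$. Indeed, neuron $i$ accepts $j$ and then has no room for a $2$.

Put $r=\ell+1$. Let $E$ be the event that $\omega$ contains no letter other than $1$, or omits at most $r$ letters of some $J_j$, or contains at least $K-r$ ones. Outside $E$ we have $X_t\notin\partial_rA$, and $X_t\in A$ exactly when the first letter other than $1$ is not $2$. The spike trains can be realized as subsets of independent Poisson processes of rate $M$. Hence
\[
\PP(E)\le e^{-(N-1)\delta t}+N^{r+1}(1-e^{-Mt})^{cN-r}+\Big(\frac{eMt}{K-r}\Big)^{K-r},
\]
and the last term decays faster than exponentially. Each $j\ge2$ is the first neuron other than $1$ to spike with probability at least $\delta/(MN)$. So for large $N$ both $\PP(X_t\in A)$ and $\PP(X_t\notin A)$ are at least $\delta/(2MN)$. Lemma \ref{bottle} completes the proof.\qed

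\subsection{proof of Proposition \ref{general}.}
The upper bound follows from Lemmas \ref{level} and \ref{entropy}.

For the lower bound, take the weights \eqref{weights} and the latch of Section \ref{constr}(b) with $k=1$ and $K=N$. Let $\phi=M$ on $[0,m)$ and $\phi(m)=\delta$, and put $r=\ell+1$. No coordinate of $x$ equals $m$, so $\PP(E_1)=e^{-NMt}$. If neuron $1$ spikes first, each of the neurons $3,\dots,N$ stays at $m$ until its own spike. These spikes occur after independent exponential times of rate $\delta$. Therefore
\[
\PP(E_2)\le N^r(1-e^{-\delta t})^{N-2-r},\qquad
\PP(E_3)\le\Big(\frac{eMt}{N-r}\Big)^{N-r}.
\]
If neuron $1$ spikes first, before time $t$, and neuron $3$ stays silent up to time $t$, then $X_t\in A$. Thus
\[
\frac{(1-e^{-NMt})e^{-\delta t}}N\le\PP(X_t\in A)\le\frac1N+\PP(E_3).
\]
The lower bound now follows from Lemma \ref{bottle}.\qed

\begin{thebibliography}{99}

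\bibitem{A-L} C. An\'e and M. Ledoux, \textit{On logarithmic Sobolev inequalities for continuous time random walks on graphs}. Probab. Theory Relat. Fields 116, 573--602 (2000).

\bibitem{B-L-M} S. Boucheron, G. Lugosi and P. Massart, \textit{Concentration Inequalities}. Oxford University Press (2013).

\bibitem{D-SC} P. Diaconis and L. Saloff-Coste, \textit{Logarithmic Sobolev inequalities for finite Markov chains}. Ann. Appl. Probab. 6, 695--750 (1996).

\bibitem{D-S} P. Diaconis and D. Stroock, \textit{Geometric bounds for eigenvalues of Markov chains}. Ann. Appl. Probab. 1, 36--61 (1991).

\bibitem{D-N-W} P. Dupuis, C. Nuzman and P. Whiting, \textit{Large deviation asymptotics for occupancy problems}. Ann. Probab. 32, 2765--2818 (2004).

\bibitem{G-L} A. Galves and E. L\"ocherbach, \textit{Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets}. J. Stat. Phys. 151, 896--921 (2013).

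\bibitem{H-M-S} B. Hilder, P. van Meurs and U. Sharma, \textit{Non-equilibrium functional inequalities for finite Markov chains}. arXiv:2602.17579 (2026).

\bibitem{H-P} P. Hodara and I. Papageorgiou, \textit{Poincar\'e type inequalities for compact degenerate pure jump Markov processes}. Mathematics 7(6), 518 (2019).

\bibitem{H-P2} P. Hodara and I. Papageorgiou, \textit{Concentration and Poincar\'e type inequalities for a degenerate pure jump Markov process}. arXiv:1904.07090 (2019).

\bibitem{P} I. Papageorgiou, \textit{Modified log-Sobolev inequality for a compact pure jump Markov process with degenerate jumps}. J. Stat. Phys. 178, 1293--1318 (2020). arXiv:1906.04855.

\bibitem{P-S} F. Pedrotti and J. Salez, \textit{The local product condition implies cutoff}. arXiv:2607.05345 (2026).

\bibitem{P-W} J. G. Propp and D. B. Wilson, \textit{Exact sampling with coupled Markov chains and applications to statistical mechanics}. Random Structures Algorithms 9, 223--252 (1996).

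\bibitem{Ro} O. S. Rothaus, \textit{Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities}. J. Funct. Anal. 64, 296--313 (1985).

\bibitem{Si} A. Sinclair, \textit{Improved bounds for mixing rates of Markov chains and multicommodity flow}. Combin. Probab. Comput. 1, 351--370 (1992).

\end{thebibliography}
\end{document}
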